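# PCA meets block spins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bradde and Bialek proposed to renormalize systems without locality by keeping fewer and fewer principal components, and to read persistent non-Gaussian behavior as a sign of a nontrivial fixed point. We determine where such behavior can come from. Keep $n$ of $N=n\ell$ components. For every distribution with finite variance there is a latent variable, carrying at most $\varepsilon n$ nats, given which a typical coarse-grained variable has the law of a sum of Kadanoff block spins, up to Gaussian convolution and an error $O(\varepsilon)$. The blocks depend only on the covariance matrix, the cutoff and $\varepsilon$, and the number of terms is bounded in terms of $\varepsilon$ alone. Thus, if the retained components have vanishing overlap with every block spin transformation, latent variables with $o(n)$ information account for all non-Gaussianity at typical sites. For power-law spectra with effective dimension above two, no weaker condition on the covariance matrix suffices. For delocalized modes, the same criterion decides whether the Gaussian variational approximation is asymptotically exact for all coarse-grained quartic models with bounded couplings and variance.

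## I. Introduction

Averages over many weakly dependent variables are Gaussian. When an average over a large system stays far from Gaussian, something collective is happening. In statistical physics the renormalization group (RG) tells us what this can be. We group neighboring spins into blocks [1], repeat, and may approach a fixed point with non-Gaussian fluctuations on every scale.

Neurons, genes and financial assets do not come with a list of neighbors. Bradde and Bialek [2] suggested that principal components analysis (PCA) can supply the missing order of scales: discard the modes of smallest variance, rescale, and follow the distribution of the variables as the cutoff moves. They argued perturbatively that the eigenvalue spectrum replaces the dimension of space, and that an analog of the Wilson–Fisher fixed point [3] survives without locality. They expected new kinds of fixed points in this setting, and left their exploration open.

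Two ways to obtain a non-Gaussian flow are familiar. The system may have blocks after all, even if we were not told where they are. Or the variables may be Gaussian given a few shared latent quantities, which modulate their means and variances. A third mechanism would be the really new possibility: non-Gaussianity that involves a finite fraction of the retained degrees of freedom and is not organized into blocks.

We show that, for the distributions of typical coarse-grained variables, there is no third mechanism. The only assumption on the underlying distribution is finite variance. We then show that the resulting criterion is sharp for power-law spectra with effective dimension above two, and apply it to the quartic model of Ref [2].

## II. Historical note

Meshulam et al. [4] found scaling and non-Gaussian limits in hippocampal recordings. Nicoletti, Suweis and Maritan [5] and Morrell, Sederberg and Nemenman [6] then showed that latent variable models can produce similar signatures, and the interpretation is still debated [7, 8]. The field theoretic side has been developed with the functional RG [9]. These works study particular models, approximations or data sets. Our question is what all distributions can do.

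The closest mathematical results concern random projections. Sudakov, and Diaconis and Freedman, showed that under mild conditions most projections of a high dimensional distribution are nearly Gaussian [10]. Later work allows random variances and means [11]. There the directions are drawn independently of the distribution, whereas PCA takes them from the distribution itself. Bickel, Kur and Nadler [12] control all vectors in a Gaussian random subspace of small relative dimension, but need the randomness of the subspace. Second order Poincaré inequalities [13] apply to fixed directions, but to special classes of distributions. Mean field decompositions [14] express Gibbs measures whose gradients have low complexity as mixtures of near-product measures. Here both the subspace and the distribution are arbitrary.

Several tools are borrowed. We subtract blocks as in the weak regularity lemma [15]. Conditioning on a little information to suppress correlations is a known strategy [16], and our version is the optimality condition of rate–distortion theory [17]. We recognize Gaussians by the Stein–Tikhomirov method [18]. The step that joins these tools was suggested by the Katz–Trevisan argument, in which a small random part of a locally decodable codeword reveals much of the message [19].

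## III. Principal components and block spins

Let $\phi\in\mathbb R^N$ have mean zero and covariance $C\ne0$, with eigenvalues $c_1\ge\dots\ge c_N$ and a fixed eigenbasis. Let $N=n\ell$, with $n$ and $\ell$ integers, and let $P$ project onto the first $n$ eigenvectors. An overline denotes the average over sites $j$. We write
$$(x,y)=\overline{x_jy_j},\qquad \|x\|^2=\overline{|x_j|^2},$$
and reserve $|x|$ for the Euclidean norm. As in Ref [2], the coarse-grained variables are rescaled by one common factor:
$$\psi=P\phi/\sqrt v,\qquad v=\frac1N\sum_{r\le n}c_r,\qquad \mathbb E\|\psi\|^2=1. \tag{1}$$

Kadanoff's transformation also keeps $n$ variables. Divide the sites into $n$ blocks of size $\ell$ and give each site a sign $s_j$. Each block defines a unit vector, equal to $s_j/\sqrt\ell$ on the block and zero elsewhere. We call the projection $\Pi$ onto the span of these vectors a *block projection*. It replaces each variable by a signed average over its block. The overlap between PCA and the best choice of blocks is
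$$\beta=\max_\Pi\frac1n\operatorname{tr}(P\Pi). \tag{2}$$
This number lies between $1/\ell$ and $1$, and involves only the eigenvectors of $C$.

We also need to compare distributions while ignoring Gaussian contributions. For a real random variable $X$ of variance $V_X$, let $\chi_X(\theta)=\mathbb E e^{i\theta(X-\mathbb EX)}$. With $V=\max(V_X,V_{X'})$, define
$$d(X,X')=\frac12\int\left|\chi_X(\theta)e^{-(V-V_X)\theta^2/2}-\chi_{X'}(\theta)e^{-(V-V_{X'})\theta^2/2}\right|e^{-|\theta|}\,d\theta. \tag{3}$$
In words, we center both variables, add Gaussian noise to equalize their variances, and compare the laws. We always have $d\le2$. Moreover $d(X,0)=0$ exactly when $X$ is Gaussian, with constants counted as Gaussian. We write $d(X,X'|Y)$ when all laws are conditioned on $Y$.

A latent variable is any $Y$ jointly distributed with $\psi$. We measure its size by the mutual information $I(\psi;Y)$, in nats. About $n$ nats specify $\psi$ to any fixed accuracy, up to a constant factor, so a latent explanation is meaningful only when $I\ll n$. The non-Gaussianity that has no such explanation is
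$$\Delta=\inf_Y\left[\frac{I(\psi;Y)}n+\mathbb E\,\overline{d(\psi_j,0|Y)}\right]. \tag{4}$$

Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

**Theorem 1.** *There is an absolute $\varepsilon_0>0$ with the following property. Let $P$ be an orthogonal projection of rank $n$ in $\mathbb R^{n\ell}$, let $0<\varepsilon\le\varepsilon_0$, and put $\delta=\exp(-\varepsilon^{-8})$. There are block projections $\Pi_1,\dots,\Pi_M$, depending only on $P$ and $\varepsilon$, with $M\le1/\delta$, and with $M=0$ if $\beta\le\delta$, for which the following holds.*

*Let $\psi$ be any random vector in the range of $P$ with $\mathbb E\|\psi\|^2\le1$, and write*
$$\psi=B+r,\qquad r=(1-\Pi_M)\cdots(1-\Pi_1)\psi. \tag{5}$$
*Then there is a latent variable $Y$ with $I(\psi;Y)\le\varepsilon n$ such that, almost surely,*
$$\overline{d(r_j,0|Y)}+\overline{d(\psi_j,B_j|Y)}=O(\varepsilon). \tag{6}$$

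Each $B_j$ is a sum of $M$ block spins. The first is a signed average of $\psi$ over a block containing $j$, the second is such an average of what remains, and so on. Equation (6) says that, given $Y$, the remainder is nearly Gaussian and the block spins carry the non-Gaussian part of $\psi_j$. The bound on $M$ does not grow as $\ell\to\infty$, which is the limit of interest for the RG.

When $M=0$ we have $r=\psi$. Taking $\varepsilon=[\ln(1/\beta)]^{-1/8}$ for small $\beta$, and using $\Delta\le2$ otherwise, we obtain a bound valid for every distribution:
$$\boxed{\ \Delta=O\!\left([\ln(2/\beta)]^{-1/8}\right).\ } \tag{7}$$

## IV. Where can non-Gaussian behavior hide?

This section proves Theorem 1. We first subtract blocks until no strong correlations remain. We next choose $Y$ so that a weak further observation reveals very little about $\psi$. Finally we show that, if Eq (6) failed, a weak observation would reveal a lot.

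Throughout, $\rho=\ell P$, and $\rho^Q=Q\rho Q^T$ for any real matrix $Q$.

### A. Subtracting blocks

**Lemma 1.** *Let $\rho'$ be positive semidefinite, with $\|\rho'\|_{\rm op}\le\ell$ and $\operatorname{tr}\rho'\le N$. Let $R\ge1$, let $G$ be a set of sites with $\rho'_{jj}\le R$, and put $\Theta'=(N\ell)^{-1}\sum_{j,k\in G}(\rho'_{jk})^4$. Some block projection satisfies*
$$\operatorname{tr}(\Pi\rho')\ge\frac{N\Theta'^5}{256R^{14}}.$$

*Proof.* We have $\sum_k(\rho'_{jk})^2\le\ell\rho'_{jj}$, and $|\rho'_{jk}|\le R$ on $G\times G$. Hence $\Theta'\le R^2$, and we may assume $\Theta'>0$.

Call $j,k\in G$ neighbors if $(\rho'_{jk})^2>\Theta'/2$, allowing $j=k$. Pairs that are not neighbors contribute at most half of $\Theta'$. So there are at least $\Theta'N\ell/(2R^4)$ ordered pairs of neighbors. Each site has at most $2R\ell/\Theta'$ neighbors.

Let $p=\lceil\Theta'\ell/(4R^4)\rceil\le\ell$. While some site has $p$ unused neighbors, make these a group and mark them as used. At the end, every site has fewer than $\Theta'\ell/(4R^4)$ unused neighbors. At least $\Theta'N\ell/(4R^4)$ neighbor pairs therefore have their second member used. It follows that at least $\Theta'^2N/(8R^5)$ sites are used, and that there are at least $\Theta'^2n/(8R^5)$ groups. This lower bound is less than $n$, so it still holds if we keep at most $n$ groups.

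Write $\rho'_{jk}=e_j\cdot e_k$ for vectors $e_j$. In a group with common neighbor $j$, choose $s_k=\operatorname{sign}\rho'_{jk}$. Projecting onto $e_j$ gives
$$\Big|\sum_{k\in\rm group}s_ke_k\Big|^2\ge\frac{p^2\Theta'}{2R}\ge\frac{\Theta'^3\ell^2}{32R^9}.$$
Put each group in its own block. Fill the $n$ blocks with the remaining sites, choosing each new sign so that the length of the signed sum does not decrease. Since $\operatorname{tr}(\Pi\rho')=\ell^{-1}\sum_{\rm blocks}|\sum_ks_ke_k|^2$, the claim follows. ∎

Start with $Q=1$. Whenever some block projection has $\operatorname{tr}(\Pi\rho^Q)>\delta N$, replace $Q$ by $(1-\Pi)Q$. This lowers $\operatorname{tr}\rho^Q$, which starts at $N$, by more than $\delta N$. The process stops after $M\le1/\delta$ steps, and stops at once if $\beta\le\delta$. This defines the projections in Theorem 1, with $r=Q\psi$ and $\|Q\|_{\rm op}\le1$.

Let $G$ be the set of sites where both $\rho_{jj}$ and $\rho^Q_{jj}$ are at most $1/\varepsilon$. It omits at most a fraction $2\varepsilon$ of the sites. Lemma 1 gives
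$$\frac1{N\ell}\sum_{j,k\in G}(\rho^Q_{jk})^4\le(256\,\delta\,\varepsilon^{-14})^{1/5}.$$

We will interpolate using the matrices
$$S=a\mathbb 1-tQ,\qquad a\in\{0,1\},\quad 0\le t\le1.$$
They satisfy $\|S\|_{\rm op}\le2$ and $\sum_{j,k}(\rho^S_{jk})^2\le16N\ell$, and $|\rho^S_{jk}|\le4/\varepsilon$ on $G\times G$. By Cauchy–Schwarz,
$$\kappa\equiv\frac1{N\ell}\sum_{j,k\in G}(\rho^Q_{jk})^2(\rho^S_{jk})^2=O(\varepsilon^{-3}\delta^{1/10}). \tag{8}$$

### B. Choosing the latent variable

The following is a form of the classical optimality condition [17].

**Lemma 2.** *Let $\Phi$ be a square integrable random vector in a finite dimensional real inner product space, and let $\lambda>0$. There is a $Y$ with $I(\Phi;Y)\le\lambda\mathbb E\|\Phi\|^2$ such that, almost surely, for all $h$,*
$$\mathbb E\left[e^{\langle h,\Phi-\mathbb E[\Phi|Y]\rangle}\,\middle|\,Y\right]\le e^{\|h\|^2/4\lambda}.$$

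*Proof.* For a measure $q$ of mass at most one, let
$$Z_q(\Phi)=\int e^{-\lambda\|\Phi-c\|^2}q(dc),\qquad F(q)=-\mathbb E\ln Z_q(\Phi).$$
These measures form a vaguely compact set, and $F$ is lower semicontinuous by Fatou's lemma. So there is a minimizer $q$. It has mass one, since increasing the mass lowers $F$. Comparison with a point mass at the origin gives $F(q)\le\lambda\mathbb E\|\Phi\|^2$.

Put $U_c=e^{-\lambda\|\Phi-c\|^2}/Z_q(\Phi)$. Moving a fraction $\tau$ of the mass to any point $c$ cannot lower $F$, so $\mathbb E\,\tau^{-1}\ln[1+\tau(U_c-1)]\le0$. Monotone convergence as $\tau\downarrow0$ gives $\mathbb EU_c\le1$ for every $c$. Since $\int U_c\,q(dc)=1$, equality holds for $q$-almost every $c$.

Given $\Phi$, draw $Y$ from $U_c\,q(dc)$. Then $Y$ has law $q$, and conditioning on $Y=c$ reweights the law of $\Phi$ by $U_c$. Thus $I(\Phi;Y)=\mathbb E\ln U_Y\le F(q)$. The inequality $\mathbb EU_{c+h}\le1$ reads
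$$\mathbb E[e^{2\lambda\langle h,\Phi-c\rangle}|Y=c]\le e^{\lambda\|h\|^2}.$$
Expanding at $h=0$ identifies $c$ as the conditional mean. Rescaling $h$ finishes the proof. ∎

Let $T=\ln(1/\varepsilon)$, so that $T^2\le1/\varepsilon$. Take a grid of mesh $\varepsilon^5$ in the parameters $(a,t,\theta)\in\{0,1\}\times[0,1]\times[-T,T]$. It has $L=O(\varepsilon^{-11})$ points.

Let $\Phi$ consist of $\psi$ together with the $L$ complex vectors $L^{-1/2}\big(e^{i\theta(S\psi)_j}\big)_j$. Regard it as a real vector whose squared norm is the sum of the $\|\cdot\|^2$ of its parts. Then $\mathbb E\|\Phi\|^2\le2$.

For later use we allow any information budget $\eta\in[\varepsilon,1]$. Theorem 1 is the case $\eta=\varepsilon$. Lemma 2 with $\lambda=\eta n/2$ gives a $Y$ with $I(\psi;Y)\le\eta n$.

For the rest of this section, fix a value of $Y$ and let all expectations be conditional on it. Put $x=\psi-\mathbb E\psi$, which lies in the range of $P$. Then
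$$\mathbb E e^{(h,x)}\le e^{\|Ph\|^2/2\eta n},\qquad \operatorname{Cov}x\preceq\rho/\varepsilon,\qquad \mathbb E\|x\|^2\le1/\varepsilon. \tag{9}$$
Also, at each grid point, any real linear functional of $(e^{i\theta(S\psi)_j})_j$ with Euclidean norm at most one has variance at most $L\ell/\varepsilon$.

### C. Learning from a weak observation

For jointly Gaussian variables, integration by parts would make the following quantity vanish:
$$D_j=\mathbb E\big[(Qx)_je^{i\theta(Sx)_j}\big]-i\theta\,\mathbb E\big[(Qx)_j(Sx)_j\big]\,\mathbb Ee^{i\theta(Sx)_j}. \tag{10}$$
We show that it is small on average.

Fix a grid point. For $j\in G$ choose $|w_j|=1$ with $w_jD_j=|D_j|$, and put $w_j=0$ otherwise. Define
$$f_j(x)=w_je^{i\theta(Sx)_j},\qquad u(x)=PQ^Tf(x),\qquad J(x)=i\theta\,PQ^T\operatorname{diag}(f(x))\,S,$$
and let $J_0=\mathbb EJ(x)$. Since $Px=x$,
$$\overline{1_G|D_j|}=\mathbb E\big(x,\,u(x)-J_0x\big). \tag{11}$$

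Now observe $x$ through very strong noise:
$$y=x+\sigma z,\qquad \sigma=\varepsilon^{-5/2},$$
where $z$ is an independent centered Gaussian with covariance $\rho$. Let $\hat u(y)$ be $PQ^T$ applied to the vector with entries $f_j(y)\exp(\theta^2\sigma^2\rho^S_{jj}/2)$. Then, exactly,
$$\hat u(y)-J_0y=\big[u(x)-J_0x\big]+\sigma\big[J(x)-J_0\big]z+PQ^T\big(f_j(x)\zeta_j\big)_j, \tag{12}$$
where
$$\zeta_j=\exp\!\big[i\theta\sigma(Sz)_j+\theta^2\sigma^2\rho^S_{jj}/2\big]-1-i\theta\sigma(Sz)_j.$$
The last two terms in Eq (12) have mean zero given $x$. We may therefore replace $u(x)-J_0x$ in Eq (11) by $\hat u(y)-J_0y$, which depends on $y$ alone. Conditioning on $y$ gives
$$\overline{1_G|D_j|}\le\Big(\mathbb E\big\|\mathbb E[x|y]\big\|^2\Big)^{1/2}\Big(\mathbb E\|\hat u(y)-J_0y\|^2\Big)^{1/2}. \tag{13}$$

The first factor is small because the observation is weak. Write ${\rm KL}$ for relative entropy. Its variational characterization, with Eq (9) and $\eta\ge\varepsilon$, gives
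$$(h,\mathbb E[x|y])\le {\rm KL}\big({\rm law}(x|y)\,\|\,{\rm law}(x)\big)+\frac{\|h\|^2}{2\varepsilon n}.$$
Choose $h=\varepsilon n\,\mathbb E[x|y]$ and average over $y$. The Gaussian channel obeys $I(x;y)\le\mathbb E|x|^2/(2\sigma^2\ell)\le n/(2\varepsilon\sigma^2)$. Hence
$$\mathbb E\big\|\mathbb E[x|y]\big\|^2\le\frac{2I(x;y)}{\varepsilon n}\le\varepsilon^3. \tag{14}$$

The second factor might be expected to grow with $\sigma$. The absence of blocks prevents this. We bound the three terms of Eq (12) in turn, using
$$\|PQ^Tb\|^2=\frac1{N\ell}\sum_{j,k}\rho^Q_{jk}b_jb_k^*\qquad(b\in\mathbb C^N).$$

The first term has root mean square norm at most $1+2|\theta|\varepsilon^{-1/2}$, because $\|u\|\le1$ and $\|J_0\|_{\rm op}\le2|\theta|$.

For the second term, let $\Gamma=\operatorname{Cov}({\rm Re}f)+\operatorname{Cov}({\rm Im}f)$. This matrix is supported on $G\times G$ and has trace at most $N$. By the remark after Eq (9), its operator norm is at most $2L\ell/\varepsilon$. So $\sum_{j,k}\Gamma_{jk}^2\le2LN\ell/\varepsilon$, and the mean square norm of the second term is
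$$\frac{\theta^2\sigma^2}{N\ell}\sum_{j,k\in G}\rho^Q_{jk}\rho^S_{jk}\Gamma_{jk}\le\theta^2\sigma^2\sqrt{2L\kappa/\varepsilon}. \tag{15}$$

For the third term, Gaussian integration gives
$$\mathbb E\,\zeta_j\zeta_k^*=e^{\theta^2\sigma^2\rho^S_{jk}}-1-\theta^2\sigma^2\rho^S_{jk}.$$
Since $|e^s-1-s|\le s^2e^{|s|}/2$, its mean square norm is at most
$$\frac{(\theta\sigma)^4e^{4\theta^2\sigma^2/\varepsilon}}{2N\ell}\sum_{j,k\in G}|\rho^Q_{jk}|(\rho^S_{jk})^2\le2(\theta\sigma)^4e^{4\varepsilon^{-7}}\sqrt\kappa. \tag{16}$$

By Eq (8), $\sqrt\kappa=O\big(\varepsilon^{-3/2}e^{-\varepsilon^{-8}/20}\big)$. So Eqs (15) and (16) are both at most one if $\varepsilon_0$ is small enough. The second factor in Eq (13) is then at most $3+2|\theta|\varepsilon^{-1/2}$, and
$$\overline{1_G|D_j|}=O\big(\varepsilon(1+|\theta|)\big). \tag{17}$$

It remains to leave the grid. For $j\in G$, Eq (9) gives $\mathbb E(Qx)_j^2\le\varepsilon^{-2}$ and $\mathbb E(Sx)_j^2\le4\varepsilon^{-2}$. Differentiating Eq (10) then shows that $\partial_tD_j$ and $\partial_\theta D_j$ are $O(\varepsilon^{-4})$ for $|\theta|\le T$. The mesh is $\varepsilon^5$, so Eq (17) holds for all $t\in[0,1]$ and $|\theta|\le T$.

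### D. Completing the argument

Fix $j$ and $a$. Let $X_t=ax_j-t(Qx)_j$, with variance $V_t$. By convexity, $V_t\le V\equiv\max(V_0,V_1)$. Since $\partial_tV_t=-2\mathbb E[(Qx)_jX_t]$, Eq (10) gives
$$\partial_t\Big[\chi_{X_t}(\theta)e^{-(V-V_t)\theta^2/2}\Big]=-i\theta D_j\,e^{-(V-V_t)\theta^2/2}.$$
Integrate in $t$ and insert the result in Eq (3):
$$d(X_0,X_1)\le\frac12\int_{-T}^T\!\int_0^1|\theta||D_j|\,e^{-|\theta|}\,dt\,d\theta+2e^{-T}.$$
Average over $j$, using Eq (17) on $G$ and $d\le2$ elsewhere. The result is $O(\varepsilon)$. For $a=1$ the endpoints are the centered versions of $\psi_j$ and $B_j$. For $a=0$ they are $0$ and the centered version of $-r_j$. This proves Eq (6), and Theorem 1. ∎

## V. Can there be fixed points without blocks?

By Eq (7), if $\beta\to0$ along the flow, any non-Gaussian limit for a typical site has a latent explanation. We now show that, for scale invariant spectra, this is exactly the right condition on $C$. Suppose that
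$$A^{-1}(N/r)^\mu\le c_r\le A(N/r)^\mu\quad(1\le r\le N),\qquad 0<\mu<1. \tag{18}$$
In the power counting of Ref [2], this spectrum has effective dimension $2/\mu>2$.

**Theorem 2.** *For each $A$ and $\mu$ there is a positive increasing function $F$ on $(0,1]$ with the following property. Every $C$ obeying Eq (18) is the covariance of a distribution for which $\Delta\ge F(\beta)$, simultaneously at all scales $\ell=2^k$ dividing $N$.*

*Proof.* At each such scale, take an optimal block projection $U_\ell U_\ell^T$, where the columns of $U_\ell$ are the unit block vectors. Let the vectors $\xi^{(\ell)}$ consist of independent fair signs, and put
$$\phi=\sum_\ell t_\ell P_\ell U_\ell\xi^{(\ell)}+\phi_0,\qquad t_\ell^2=(1-2^{-\mu})\ell^\mu/A.$$
We have $\sum_{\ell\le N/r}t_\ell^2\le c_r$, so the covariance of the sum is at most $\sum_\ell t_\ell^2P_\ell\preceq C$. Choose $\phi_0$ to be an independent centered Gaussian that supplies the difference.

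Fix a scale. Then $\psi=W\xi+Z$, with $Z$ independent of $\xi$ and $W=\sqrt{a\ell}\,PU$. Here $a=t_\ell^2/(\ell v)$, and Eq (18) gives
$$a_0\equiv(1-2^{-\mu})(1-\mu)/A^2\le a\le1.$$
Let $W_j$ be the entry of $W$ in row $j$ and in the column of the block containing $j$. Then $\overline{s_jW_j}=\sqrt a\,\beta$ and $\overline{W_j^2}\le a$. By Cauchy–Schwarz, the set $E$ of sites with $|W_j|\ge\sqrt a\,\beta/2$ contains at least a fraction $\beta^2/4$ of all sites. For $j\in E$, the characteristic function of $(W\xi)_j$ is a product of cosines, and vanishes at
$$\theta_j=\frac{\pi}{2|W_j|}\le\frac{\pi}{\sqrt a\,\beta}.$$

We check that a small latent variable cannot remove these zeros. Let $I(\psi;Y)=\eta n$. We may take $Y$ to depend on $(\xi,Z)$ only through $\psi$, so that $I(\xi;Y,Z)\le\eta n$.

Marton's inequality [20] says that a law on $\{\pm1\}^n$ with relative entropy $H$ from the uniform law can be coupled to it so that the expected fraction of disagreements is at most $\sqrt{H/2n}$. Apply this conditionally on $(Y,Z)$. We obtain fair signs $\xi'$, independent of $(Y,Z)$, with $\mathbb E\|W(\xi-\xi')\|^2\le4a\sqrt\eta$. Therefore
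$$\mathbb E\,\overline{1_E\big|\mathbb E[e^{i\theta_j\psi_j}|Y]\big|}\le2\pi\eta^{1/4}/\beta.$$

The conditional variances $V_j$ average to at most one. Take $j$ uniform and apply Markov's inequality twice. With probability at least $\beta^2/8$ over $(j,Y)$,
$$j\in E,\qquad V_j\le16/\beta^2,\qquad \big|\mathbb E[e^{i\theta_j\psi_j}|Y]\big|\le32\pi\eta^{1/4}/\beta^3.$$
On this event the Gaussian value $e^{-V_j\theta_j^2/2}$ is at least $\omega=\exp[-8\pi^2/(a_0\beta^4)]$.

If $\eta\le(\beta^3\omega/64\pi)^4$, the two centered characteristic functions differ by at least $\omega/2$ at $\theta_j$. Their difference is $8/\beta$-Lipschitz, so it is at least $\omega/4$ on an interval of length $\beta\omega/16$. Covering both ranges of $\eta$, we may take
$$F(\beta)=\min\left\{\Big(\frac{\beta^3\omega}{64\pi}\Big)^4,\ \frac{\beta^3\omega^2}{1024}\,e^{-1-\pi/(\sqrt{a_0}\,\beta)}\right\}.\qquad∎$$

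The spectrum does not decide which case we are in. If $N$ is a power of two and the eigenvectors are Haar wavelets, ordered from coarse to fine, then $P$ is itself a block projection and $\beta=1$ at every dyadic scale.

For the opposite case, Hölder's inequality applied to $\sum_{j,k}P_{jk}\Pi_{jk}$ gives the computable bound
$$\beta^4\le\Theta\equiv\frac1{N\ell}\sum_{j,k}\rho_{jk}^4. \tag{19}$$
If the eigenvectors are uniformly random, $P_{jj}$ has a beta distribution with $\mathbb EP_{jj}^4=O(\ell^{-4})$. Rotation invariance gives $\mathbb EP_{jk}^4\le3\mathbb EP_{jj}^2/(N-1)^2$ for $j\ne k$. So $\mathbb E\Theta=O(1/\ell+1/n)$, and $\beta\to0$ in probability as $\ell,n\to\infty$. Both cases occur in every effective dimension above two.

We turn to the model in which Bradde and Bialek looked for a fixed point. At a given cutoff it is the distribution $\nu\propto e^{-H}$ on the range of $P$, with
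$$H(\psi)=\frac12\psi\cdot K\psi+\frac{n}{N}\sum_j\frac{g_j}{4!}\psi_j^4, \tag{20}$$
where $g_j$ is their rescaled coupling. Here we can control the joint distribution. Recall that $\inf_\gamma{\rm KL}(\gamma\|\nu)$, taken over Gaussians $\gamma$, is the error in the Gaussian variational (Hartree) free energy.

**Theorem 3.** *Fix $A\ge1$, and assume that the modes are delocalized, $P_{jj}\le A/\ell$.*

*(a) For each $\eta\in(0,1]$ there is a $b>0$, depending only on $A$ and $\eta$, such that the following holds when $\beta\le b$. Let $K$ be any symmetric matrix and let $0\le g_j\le A$, with $\nu$ normalizable and $\mathbb E\|\psi\|^2\le1$. There is a $Y$ with $I(\psi;Y)\le\eta n$ and*
$$\mathbb E\big[{\rm KL}(\nu_Y\|\gamma_Y)+{\rm KL}(\gamma_Y\|\nu)\big]\le2\eta n,$$
*where $\nu_Y$ is the conditional law and $\gamma_Y$ is the Gaussian with the same mean and covariance. In particular, the Hartree free energy is correct to within $2\eta$ per retained mode.*

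*(b) For each $b>0$ there are $g\in(0,1]$ and $c>0$, depending only on $A$ and $b$, such that the following holds when $\beta\ge b$. The model with $K=\mathbb 1/\ell$ and $g_j=g$ has $\mathbb E\|\psi\|^2\le1$, has $\Delta\ge c$, and satisfies ${\rm KL}(\gamma\|\nu)\ge cn$ for every Gaussian $\gamma$.*

*Proof.* Consider the centered laws with $\mathbb Ee^{tX}\le e^{A't^2/2}$ for all $t$. They form a weakly compact set, on which the cumulants $\kappa_3,\kappa_4$ and the function $d(X,0)$ are continuous. The cumulants vanish wherever $d(X,0)$ does. So for each $\tau>0$, on this set,
$$\kappa_3^2+|\kappa_4|\le\tau+O_{A',\tau}\big(d(X,0)\big). \tag{21}$$

(a) Use the construction of Section IV with budget $\eta$, accuracy $\varepsilon\le\min(\eta,\varepsilon_0)$, and $b=\exp(-\varepsilon^{-8})$. Then $M=0$. By Eq (9), each centered conditional law of $\psi_j$ belongs to the set above with $A'=A/\eta$. Given $\tau$, Eqs (6) and (21) let us choose $\varepsilon$ so that the conditional cumulants obey $\overline{\kappa_{3,j}^2+|\kappa_{4,j}|}\le2\tau$.

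The laws $\nu_Y$ and $\gamma_Y$ give the same mean to every quadratic function. Writing each relative entropy in terms of entropy and energy, we find
$${\rm KL}(\nu_Y\|\gamma_Y)+{\rm KL}(\gamma_Y\|\nu)={\rm KL}(\nu_Y\|\nu)-\frac n{4!}\,\overline{g_j(4m_j\kappa_{3,j}+\kappa_{4,j})},$$
where $m=\mathbb E[\psi|Y]$. The first term on the right averages to $I(\psi;Y)\le\eta n$. Since $\mathbb E\|m\|^2\le1$, the second averages to at most $nA(4\sqrt{2\tau}+2\tau)/4!$. This is at most $\eta n$ for small $\tau$.

(b) Now the Hessian of $H$ is at least $1/\ell$. We use two standard consequences [21]. The Brascamp–Lieb inequality bounds the covariance of every exponential tilt of $\nu$ by $\rho$. Since $\nu$ is even, this gives $\mathbb E\|\psi\|^2\le1$ and $\mathbb Ee^{t\psi_j}\le e^{At^2/2}$. The transportation inequality says that any law $\nu'$ can be coupled to $\nu$ with
$$\mathbb E\|\psi-\psi'\|^2\le2\,{\rm KL}(\nu'\|\nu)/n. \tag{22}$$

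Let $h_j=\psi_j^3-3\rho_{jj}\psi_j$, and let $\psi^3$ be the vector of cubes. Integration by parts along the $j$th column of $\rho$ gives
$$\kappa_{4,j}+3(\mathbb E\psi_j^2-\rho_{jj})^2=\mathbb E[\psi_j^4-6\rho_{jj}\psi_j^2+3\rho_{jj}^2]=-\frac g6\,\mathbb E[h_j(P\psi^3)_j].$$
Under the centered Gaussian with covariance $\rho$, Wick's formula gives $\mathbb E(h,P\psi^3)=6\Theta$. This Gaussian has relative entropy $O_A(gn)$ with respect to $\nu$. By Eq (22) and the uniform moment bounds, replacing it by $\nu$ changes that expectation by $O_A(g^{1/4})$. Hence
$$\overline{\kappa_{4,j}}\le-g\big[\Theta-O_A(g^{1/4})\big]. \tag{23}$$

Since $\Theta\ge b^4$, we can fix $g$ so that this is at most $-gb^4/2$. Equation (21) then bounds $\overline{d(\psi_j,0)}$ below by a positive constant. From Eq (3),
$$|d(X,0)-d(X',0)|\le\big(1+\sqrt{V_X}+\sqrt{V_{X'}}\big)\big(\mathbb E|X-X'|^2\big)^{1/2}.$$
Together with Eq (22), this yields a $c>0$ such that every $\nu'$ with ${\rm KL}(\nu'\|\nu)\le2cn$ has $\overline{d(\psi'_j,0)}\ge2c$. No such $\nu'$ is Gaussian. If $I(\psi;Y)\le cn$, then $\nu_Y$ is such a law with probability at least $1/2$. So $\Delta\ge c$. ∎

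The one-loop calculation of Ref [2] treats the fields as slowly varying in their index. Theorem 3 shows that some assumption of this kind is indispensable. Under its hypotheses, when $\beta\to0$ the model is a mixture of Gaussians up to $o(n)$ relative entropy, for every spectrum and every bounded coupling. Conditionally non-Gaussian fluctuations of the Wilson–Fisher type are then impossible.

With translation invariance we can say what the hidden geometry is. Suppose that the sites form a finite abelian group, and that $P$ projects onto a set $\Omega$ of $n$ Fourier modes. Then $n^3\Theta$ counts the solutions of $k_1+k_2=k_3+k_4$ in $\Omega$. If $\Delta\ge\varepsilon$, Eqs (7) and (19) bound $\Theta$ below in terms of $\varepsilon$.

Two results of additive combinatorics now apply [22]. By the Balog–Szemerédi–Gowers theorem, a set with a positive proportion of the maximal number $n^3$ of solutions has a subset $\Omega'$ of positive proportion with $|\Omega'+\Omega'|=O_\varepsilon(|\Omega'|)$. By the Green–Ruzsa theorem, $\Omega'$ lies in a set
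$$\Omega_0+\{k_0+m_1k_1+\dots+m_Dk_D:\ 0\le m_a<L_a\}$$
of size $O_\varepsilon(n)$, where $\Omega_0$ is a subgroup and $D=O_\varepsilon(1)$. So a finite fraction of the retained modes lie in the sum of a momentum box of bounded dimension, as on a lattice, and a subgroup, as in a hierarchical model.

## VI. A test for data?

Real space analyses measure how the variance of a cluster grows with its size [4]. Let $M_2(\ell)$ be the variance of the block sum $\sum_js_j\phi_j$ of the original variables, averaged over blocks and maximized over signed partitions. Thus $M_2=(\ell/n)\max_\Pi\operatorname{tr}(\Pi C)$.

We have $C\succeq c_nP$, and no projection of rank $n$ captures more variance than $P$. For the spectrum in Eq (18), it follows that
$$\frac\beta A\,\ell^{1+\mu}\le M_2(\ell)\le\frac A{1-\mu}\,\ell^{1+\mu}. \tag{24}$$

Suppose that $M_2=\ell^{\tilde\alpha+o(1)}$ along a sequence with $\ell\to\infty$ and with $A,\mu$ fixed. If $\Delta$ does not tend to zero, Eqs (7) and (24) force the scaling relation
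$$\tilde\alpha=1+\mu. \tag{25}$$
This relation is familiar from lattice models. Here it is a necessary condition for any system with this spectrum. If instead $\tilde\alpha<1+\mu$, then latent variables with $o(n)$ information account for the non-Gaussianity at typical sites.

Both Eq (19) and Eq (25) involve only pair correlations, yet they constrain entire distributions. They should be applied with care. The exponent $\tilde\alpha$ refers to the best signed blocks, which a greedy clustering need not find, and $\mu$ refers to the full covariance matrix. The logarithmic bound in Eq (7) is also too weak to give a numerical verdict on existing recordings.

## VII. What remains open

Theorem 1 concerns typical sites, under the common normalization of Eq (1). It says nothing about a vanishing fraction of exceptional sites. We have controlled the full joint distribution only for the quartic model with bounded rescaled couplings. We do not know whether the logarithm in Eq (7) can be replaced by a power.

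A latent variable need not be an external input. It can be a collective variable generated by the interactions, such as a mean field order parameter. Small $\Delta$ therefore does not exclude criticality, nor fixed points of the spherical model type, whose local fluctuations are conditionally Gaussian. In the other direction, Theorem 2 produces non-Gaussianity that persists across scales, but does not assert that the flow converges. Classifying the fixed points that do have blocks is a separate problem.

Coarse graining by principal components can be carried out without knowing which variables are neighbors. But when it leaves non-Gaussianity that latent variables cannot explain, neighbors exist, and the covariance matrix identifies them.
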